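# A Short Proof of the Tuple-Wise PAC-Bayes Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In tuple-wise learning, the empirical risk averages a loss over all $m$-tuples from a sample of size $n$. These tuples overlap, so their losses are dependent. Zhou, Lei and Kabán proved a PAC-Bayes bound for this setting, with effective sample size $\lfloor n/m\rfloor$. We derive their bound by averaging the logarithm of a single inequality: one term of a binomial expansion is at most the whole sum. The only other inequalities used are Markov's inequality and $\mathbb E\ln X\le\ln\mathbb EX$. Earlier proofs need a tail or exponential moment bound for the binary relative entropy, together with its joint convexity. The proof given here uses only its definition.

**Keywords:** Tuple-wise Learning · PAC-Bayes · U-statistics

## 1 Introduction and Related Work

In metric learning, ranking and re-identification, a predictor is judged on several examples at once. Each training point then contributes to many terms of the empirical risk, and a risk certificate has to account for this reuse. Theorem 1 of Zhou, Lei and Kabán [16] is such a certificate. Its proof establishes a Chernoff bound for U-statistics, optimizes the exponent, averages over the posterior by joint convexity, and changes measure to the prior.

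That proof, like the shorter ones reviewed below, first controls the binary relative entropy of each hypothesis and then transfers the estimate to the posterior. We show that this intermediate quantity is unnecessary. The contributions are the following.

- We prove the bound of [16] from first principles. There is no tail bound, no optimization, and no lemma about the binary relative entropy.
- The same proof gives the two-sided bound, with $\lfloor n/m\rfloor+1$ in place of $\binom nm+1$ in the logarithm. This sharper form also follows from [12], so what is offered as new is the argument.

Sect. 1.1 credits earlier work and Sect. 2 fixes the setting. Sect. 3 states the result and compares its proof with the shortest earlier one known to us. Sect. 4 concludes, and Appendix A contains the complete proof.

### 1.1 Related Work

PAC-Bayes bounds go back to McAllester [11]. For their relative entropy form on i.i.d. data, see Seeger [14], Langford [9] and Maurer [10]. The standard proof combines joint convexity, a change of measure, an exponential moment bound and Markov's inequality. This pattern is abstracted in [6] and examined in [5]. The coin-betting approach [8] also ends with a convexity step when it recovers this form.

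Langford [9] applies Markov's inequality to the reciprocal probability of the observed error count, and then uses a Chernoff bound and joint convexity. The proof in [16] follows this route. We borrow the reciprocal probability and omit the two later steps.

Averaging over disjoint blocks is Hoeffding's device for U-statistics [7]. Ralaivola, Szafranski and Stempfel [12] brought it into PAC-Bayes analysis through fractional covers. Their argument, specialized to Hoeffding's blocks, is the simplest earlier proof of the tuple-wise bound that we know.

Inserting weights into the binomial theorem is a classical way to prove tail bounds; see for example Chvátal [3]. Catoni's bound [2] corresponds to fixing such weights before seeing the data. Our weights are the maximizers in the variational formula for the binary relative entropy (cf. Proposition 2.1 of [6]). In [13], that formula is used to deduce from the relative entropy bound that the weights may depend on the data. We work in the opposite direction, and use data-dependent weights from the start.

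## 2 Preliminaries

Let $1\le m\le n$, and let $S=(z_1,\dots,z_n)\sim\mathcal D^n$. Hypotheses $h_{\mathbf w}$ are indexed by $\mathbf w\in\mathcal W$, and $\ell$ is a measurable $\{0,1\}$-valued loss on $m$-tuples. For a subset $c=\{i_1<\dots<i_m\}$ of $\{1,\dots,n\}$, write $\ell_c(\mathbf w)=\ell(h_{\mathbf w},z_{i_1},\dots,z_{i_m})$. With $C(n,m)=\binom nm$, the true and empirical risks are

$$
R(\mathbf w)=\mathbb E_{z_1,\dots,z_m\sim\mathcal D^m}\,\ell(h_{\mathbf w},z_1,\dots,z_m),
\qquad
R_S(\mathbf w)=\frac1{C(n,m)}\sum_c\ell_c(\mathbf w).
$$

Their averages over $\mathbf w\sim\mathbb Q$ are denoted by $\Re(\mathbb Q)$ and $\Re_S(\mathbb Q)$.

We set $\mathrm{KL}(\mathbb Q\|\mathbb P)=\mathbb E_{\mathbb Q}\ln\frac{d\mathbb Q}{d\mathbb P}$ if $\mathbb Q\ll\mathbb P$, and $\mathrm{KL}(\mathbb Q\|\mathbb P)=\infty$ otherwise. For $q,p\in[0,1]$, the binary relative entropy is

$$
\mathrm{kl}(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p},
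$$

where a term with coefficient zero is zero. The one-sided version $\mathrm{KL}_+(q\|p)$ of [16] equals $\mathrm{kl}(q\|p)$ when $p>q$ and vanishes otherwise. We use the conventions $0^0=1$ and $1/0=\infty$.

### 2.1 Tuple-Wise Risk via Random Blocks

Put $k=\lfloor n/m\rfloor$. Independently of everything else, choose $\pi=(c_1,\dots,c_k)$ uniformly among the sequences of $k$ pairwise disjoint $m$-subsets of $\{1,\dots,n\}$. Count the errors on these blocks:

$$
J=J(\mathbf w,S,\pi)=\ell_{c_1}(\mathbf w)+\dots+\ell_{c_k}(\mathbf w).
$$

By symmetry, each $c_i$ is a uniformly distributed $m$-subset. Hence, for fixed $\mathbf w$ and $S$,

$$
\mathbb E_\pi J=kR_S(\mathbf w).\tag{1}
$$

Disjoint blocks contain independent examples. Hence, for fixed $\mathbf w$ and $\pi$,

$$
\Pr_S\{J=j\}=B_{\mathbf w}(j):=\binom kjR(\mathbf w)^j\big(1-R(\mathbf w)\big)^{k-j},\qquad 0\le j\le k.\tag{2}
$$

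## 3 Main Results

One lemma precedes the theorem. It identifies the event on which the bound holds, and it reflects only the fact that $J$ has at most $k+1$ values. Both statements are proved in Appendix A.

**Lemma 1.** *For a prior $\mathbb P$ independent of $S$, let $Z(S)=\mathbb E_{\mathbf w\sim\mathbb P}\,\mathbb E_\pi\,[1/B_{\mathbf w}(J)]$. For every $\delta\in(0,1]$,*

$$
\Pr_S\Big\{Z(S)\le\frac{k+1}{\delta}\Big\}\ge1-\delta.
$$

**Theorem 1.** *Let $\mathbb P$ be a prior independent of $S$, and let $\delta\in(0,1]$. With probability at least $1-\delta$ over $S$,*

$$
\forall\mathbb Q,\qquad
\mathrm{kl}\big(\Re_S(\mathbb Q)\,\|\,\Re(\mathbb Q)\big)\le\frac1{\lfloor n/m\rfloor}\left(\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln\frac{\lfloor n/m\rfloor+1}{\delta}\right).\tag{3}
$$

We have $\mathrm{KL}_+\le\mathrm{kl}$. We also have $k\le C(n,m)$, because the $k$ blocks are distinct $m$-subsets. So Eq. (3) implies the main theorem of [16]:

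$$
\forall\mathbb Q,\qquad
\mathrm{KL}_+\big(\Re_S(\mathbb Q)\,\|\,\Re(\mathbb Q)\big)\le\frac1{\lfloor n/m\rfloor}\left(\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln\frac{C(n,m)+1}{\delta}\right).\tag{4}
$$

*Remark 1.* Eq. (5) of [16] prints the two arguments of $\mathrm{KL}_+$ in the opposite order. This is a misprint. The order in Eq. (4) is the one derived in their proof of Lemma 2 and used for their risk certificates, and the reversed statement is false.

To see this, take $n=m=2$ and $\delta=1/4$. Let $\mathbb Q=\mathbb P$ give mass $\varepsilon$ to a hypothesis that never errs, and the remaining mass to one of risk $1/2$. With probability $1/2$, the reversed left side is $\mathrm{kl}(\frac{1-\varepsilon}2\|1-\varepsilon)$. This tends to infinity as $\varepsilon\to0$, while the right side is $\ln8$.

### 3.1 Comparison with the Shortest Earlier Proof

In our notation, the argument of [12] can be condensed to

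$$
\begin{aligned}
k\,\mathrm{kl}\big(\Re_S(\mathbb Q)\|\Re(\mathbb Q)\big)
&\le\mathbb E_{\mathbb Q}\mathbb E_\pi\,k\,\mathrm{kl}\big(J/k\,\|\,R(\mathbf w)\big)\\
&\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln\mathbb E_{\mathbb P}\mathbb E_\pi\,e^{k\,\mathrm{kl}(J/k\|R(\mathbf w))}\\
&\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln\frac{k+1}\delta .
\end{aligned}
$$

It shares with our proof the blocks, Markov's inequality and the change of measure. In addition, it calls on two lemmas that need proofs of their own:

- The first line needs the joint convexity of $\mathrm{kl}$, usually obtained from the log-sum inequality or a Hessian computation.
- The last line needs $\mathbb E_S\,e^{k\,\mathrm{kl}(J/k\|R(\mathbf w))}\le k+1$. One expands the exponential, cancels the powers of the true risk, and bounds each remaining term by the binomial theorem.

Our proof needs neither lemma. It also applies the binomial theorem once, but with weights determined by the posterior and common to all hypotheses. The logarithm of the resulting weight is linear in $J$, so its mean is *exactly* $k\,\mathrm{kl}(\Re_S(\mathbb Q)\|\Re(\mathbb Q))$. In place of joint convexity, we need only that a nonnegative variable of mean one has nonpositive expected logarithm. This is the same fact that gives the change of measure.

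### 3.2 Two Extensions

Neither remark below is needed for Theorem 1.

*Remark 2 (Bounded losses).* The usual thresholding reduction extends Eq. (3) to losses in $[0,1]$. Use parameters $(\mathbf w,u)$ and the binary loss $\mathbf 1\{u<\ell\}$, where $u$ is uniform on $[0,1]$ and independent of $\mathbf w$ under both prior and posterior. The two averaged risks and the KL term are unchanged.

*Remark 3 (Removing the floor).* Floor-free concentration for U-statistics is known [15,1]. With one cited inequality, the proof in Appendix A likewise gives Eq. (4) with $n/m$ in place of $\lfloor n/m\rfloor$.

Each index lies in $d=\binom{n-1}{m-1}$ of the subsets $c$. Finner's inequality [4] then states that $\mathbb E_S\prod_cF_c^{1/d}\le\prod_c(\mathbb E_SF_c)^{1/d}$ whenever each $F_c\ge0$ depends only on $(z_i)_{i\in c}$. Redefine

$$
k=\frac nm=\frac{C(n,m)}d,\qquad J=kR_S(\mathbf w),\qquad B_{\mathbf w}(j)=\Pr_S\{J=j\}.
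$$

For $a,b\ge0$, the choice $F_c=a^{\ell_c}b^{1-\ell_c}$ gives

$$
a^jb^{k-j}B_{\mathbf w}(j)\le\mathbb E_S\big[a^Jb^{k-J}\big]\le\big(aR(\mathbf w)+b(1-R(\mathbf w))\big)^k .
$$

This replaces Eq. (5) below. Since $J$ now has at most $C(n,m)+1$ values, that number replaces $k+1$ in Lemma 1. The rest of the proof is unchanged.

## 4 Conclusions

The tuple-wise PAC-Bayes bound follows from counting the values of a binomial variable and averaging one pointwise inequality. The high-probability event involves neither the posterior nor the weights, so the weights can be fitted to each posterior at no cost. This removes the separate concentration and joint convexity lemmas of earlier proofs. For $m=1$, the same argument proves the classical Langford–Seeger bound.

## A Proofs

*Proof (Lemma 1).* For fixed $\mathbf w$ and $\pi$, Eq. (2) gives

$$
\mathbb E_S\frac1{B_{\mathbf w}(J)}=\sum_{j:\,B_{\mathbf w}(j)>0}\frac{B_{\mathbf w}(j)}{B_{\mathbf w}(j)}\le k+1 .
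$$

Averaging over $\mathbf w\sim\mathbb P$ and $\pi$ yields $\mathbb E_SZ(S)\le k+1$. Markov's inequality gives the claim. ∎

*Proof (Theorem 1).* Fix $S$ in the event of Lemma 1. Fix any $\mathbb Q$ with $\mathrm{KL}(\mathbb Q\|\mathbb P)<\infty$, since otherwise Eq. (3) is trivial. Write $f=d\mathbb Q/d\mathbb P$, $q=\Re_S(\mathbb Q)$ and $p=\Re(\mathbb Q)$. Let $\mathbb E$ denote expectation over $\mathbf w\sim\mathbb Q$ and $\pi$. Under this law $f>0$ almost surely, and also $B_{\mathbf w}(J)>0$ almost surely because $Z(S)<\infty$.

Suppose that $0<p<1$, and set

$$
a=\frac qp,\qquad b=\frac{1-q}{1-p},\qquad g=aR(\mathbf w)+b\big(1-R(\mathbf w)\big).
$$

One term of the binomial expansion of $g^k$ is at most the whole sum:

$$
a^Jb^{k-J}B_{\mathbf w}(J)=\binom kJ\big(aR(\mathbf w)\big)^J\big(b(1-R(\mathbf w))\big)^{k-J}\le g^k.\tag{5}
$$

We have $\mathbb EJ=kq$ by Eq. (1), $\mathbb Eg=ap+b(1-p)=1$, and $\mathbb E[1/(fB_{\mathbf w}(J))]\le Z(S)$ because $d\mathbb Q=f\,d\mathbb P$. Using Eq. (5) and then $\mathbb E\ln X\le\ln\mathbb EX$,

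$$
\begin{aligned}
k\,\mathrm{kl}(q\|p)&=\mathbb E\ln\big(a^Jb^{k-J}\big)\\
&\le k\,\mathbb E\ln g+\mathbb E\ln f+\mathbb E\ln\frac1{fB_{\mathbf w}(J)}\\
&\le 0+\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln\frac{k+1}\delta .
\end{aligned}
$$

The expectation may be split because each of the three logarithms has an integrable positive part. This is Eq. (3). The computation includes $q=0$ and $q=1$, where almost surely $J=0$ and $J=k$ respectively, so that the vanishing weight has exponent zero.

Finally, suppose that $p\in\{0,1\}$. Then $R(\mathbf w)=p$ almost surely, and $B_{\mathbf w}(J)>0$ forces $J=kp$. Hence $q=p$, and the left side of Eq. (3) is zero. ∎
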